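# A projection-free viscosity algorithm for pseudomonotone equilibrium problems and fixed point problems with one linear minimization per iteration

Claude

*Autonomous unpublished manuscript*

**Abstract:** We seek a common solution of a pseudomonotone equilibrium problem and a fixed point problem for a quasi-nonexpansive mapping $U$ in a real Hilbert space. Yin and Liu obtained strong convergence by solving two strongly convex programs per iteration. We reach the same limit with one *linear* minimization per iteration, over the feasible set or, if that set is unbounded, over a bounded truncation. There is no projection onto the feasible set, proximal step, line search or inner loop. We keep the weak upper semicontinuity of the bifunction and the demiclosedness of $I-U$. The Lipschitz-type condition may be replaced by boundedness of the subgradients on bounded sets. If the feasible set is bounded and the diagonal subgradient is Lipschitz continuous, suitable weights give an $\varepsilon$-solution after $O(\varepsilon^{-4})$ linear minimizations. For the common solution problem, this order is optimal among deterministic methods in high dimension that access the feasible set only by linear minimization.

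**Keywords:** Conditional gradient method; Viscosity method; Pseudomonotone equilibrium problem; Fixed point problem; Oracle complexity

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $f:C\times C\to\mathbb R$ vanish on the diagonal. The equilibrium problem [1, 2] is

$$\text{find } x^*\in C \text{ such that } f(x^*,z)\ge0 \text{ for all } z\in C. \tag{1.1}$$

Its solution set is denoted by $EP(f)$. Given a quasi-nonexpansive mapping $U$, we look for a point of $\Omega=EP(f)\cap Fix(U)$.

The extragradient method [3] for (1.1) solves two strongly convex programs over $C$ at each step. The subgradient extragradient method [4] moves the second program to a half-space. Yin and Liu [5] combined it with inertia, adaptive step sizes and Moudafi's viscosity method [6]. For a contraction $g$, their Theorem 3.1 gives strong convergence to the point $p=P_\Omega g(p)$ when $f$ is pseudomonotone, of Lipschitz type, and weakly upper semicontinuous in its first argument.

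Other methods relax these hypotheses. A line search removes the Lipschitz-type condition in [7], nonmonotone bifunctions are treated in [8], and fixed point problems without demiclosedness are treated in [9]. The subgradient method of [10] avoids proximal steps under a paramonotonicity assumption. All of these methods still use projections or strongly convex programs involving $C$.

There are two main ways to avoid such subproblems. One replaces $C$ by separating half-spaces [11, 12]. The other, going back to Frank and Wolfe [13], uses only linear minimization over $C$, which can be much cheaper than projection [14]. On a nuclear-norm ball, for example, it requires one leading singular pair. Methods of this second kind are known for monotone variational inequalities and convex-concave saddle problems [15, 16]. For pseudomonotone variational inequalities in $\mathbb R^d$, the closest work we know is [17], where inner conditional gradient loops approximate the projections of the extragradient method.

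This paper proves three results.

1. A single-loop algorithm converges strongly to $P_\Omega g(p)=p$ using, per iteration, one linear minimization, one subgradient and one value each of $U$ and $g$ (Theorem 3.1). An unbounded $C$ is handled through growing bounded subsets. The theorem covers the setting of [5], as explained in Remark 3.1, and also bifunctions that are not of Lipschitz type but have subgradients bounded on bounded sets. We retain pseudomonotonicity, weak upper semicontinuity and demiclosedness.
2. If $C$ is bounded and the diagonal subgradient is Lipschitz continuous, the best residual in $N$ iterations is $O(N^{-1/4})$ for weights chosen in terms of $N$. Weights independent of $N$ give $O(N^{-1/4}\log N)$ together with strong convergence (Theorem 4.1). Neither choice uses any constant of the problem.
3. No deterministic method that accesses $C$ by linear minimization has a better dimension-free order in the number of such calls. This holds even for $f\equiv0$ and Lipschitz continuous $U$, with any prescribed budget of evaluations of $U$ (Theorem 4.2).

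To our knowledge, both the single-loop convergence theorem and the matching complexity bounds are new. Several ingredients are borrowed. Tracking a moving projection by one conditional gradient step comes from online learning [18]. Our auxiliary point follows a damped form of Robinson's normal map [19], and damping by an averaged copy of the variable is used for saddle flows in [20]. One term of our energy is the usual potential of dual averaging [21]. The lower bound combines the simplex example of [14, 22] with chain constructions and resisting oracles [23, 24].

Section 2 collects the tools. Section 3 presents the algorithm and proves strong convergence. Section 4 contains the complexity bounds.

## 2 Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, and $B$ for the closed unit ball. For a nonempty closed convex set $Z$, let $P_Z$ be the metric projection and $d(\cdot,Z)$ the distance function. The following facts are standard [25]. For $q,q'\in H$ and $y\in Z$,

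$$\langle q-P_Zq,\ y-P_Zq\rangle\le0, \tag{2.1}$$

$$\|y-P_Zq\|^2\le\|q-y\|^2-d(q,Z)^2, \tag{2.2}$$

$$d(q',Z)^2\ge d(q,Z)^2+2\langle q-P_Zq,\ q'-q\rangle. \tag{2.3}$$

**Definition 2.1** A bifunction $f$ is

- *pseudomonotone* on $C$ if $f(x,y)\ge0$ implies $f(y,x)\le0$ for $x,y\in C$;
- *of Lipschitz type* on $H$ if there are $c_1,c_2>0$ such that, for all $x,y,z\in H$,
$$f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2.$$

**Definition 2.2** Let $U:C\to H$ have a nonempty fixed point set $Fix(U)$.

- $U$ is *quasi-nonexpansive* if $\|Uy-z\|\le\|y-z\|$ for $y\in C$ and $z\in Fix(U)$.
- $I-U$ is *demiclosed at zero* if $y_k\in C$, $y_k\rightharpoonup x$ and $y_k-Uy_k\to0$ imply $Ux=x$.

If $U$ is quasi-nonexpansive, then $Fix(U)=\bigcap_{y\in C}\{z\in C:\|Uy-z\|\le\|y-z\|\}$, which is closed and convex. Expanding the square gives

$$\langle y-Uy,\ y-z\rangle\ge\tfrac12\|y-Uy\|^2,\qquad y\in C,\ z\in Fix(U). \tag{2.4}$$

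**Lemma 2.1** [26] Let $a_n\ge0$ satisfy $a_{n+1}\le(1-t_n)a_n+t_n\eta_n$, where $t_n\in[0,1]$, $\sum t_n=\infty$ and $\limsup\eta_n\le0$. Then $a_n\to0$.

## 3 The algorithm and its convergence

We assume throughout that $\Omega\ne\varnothing$, and we use the following conditions.

**Condition (A):**

(A1) $f$ is pseudomonotone on $C$.

(A2) For each $y\in C$ we can compute a diagonal subgradient $v(y)$, that is, a vector with $f(y,z)\ge\langle v(y),z-y\rangle$ for all $z\in C$.

(A3) $\limsup_k f(y_k,z)\le f(x,z)$ whenever $y_k,z\in C$ and $y_k\rightharpoonup x$.

(A4) At least one of the following holds:

- (a) $v$ is bounded on bounded subsets of $C$;
- (b) $f$ extends to a bifunction of Lipschitz type on $H$ such that, for $y\in C$, the function $f(y,\cdot)$ is convex and lower semicontinuous on $H$ and the inequality in (A2) holds for all $z\in H$.

**Condition (B):**

(B1) $U:C\to H$ is quasi-nonexpansive and $I-U$ is demiclosed at zero.

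(B2) $g:C\to H$ is a contraction with constant $\kappa\in[0,1)$.

**Condition (C):**

(C1) $C_0\subset C_1\subset\cdots$ are nonempty bounded closed convex sets with union $C$. We put $D_n=\max\{1,\operatorname{diam}C_n\}$ and $h_n=\sup_{z\in C_{n+1}}d(z,C_n)$.

(C2) $\alpha_n,\beta_n\in(0,1]$, $\alpha_n\to0$ and $\sum\alpha_n\beta_n=\infty$.

(C3) $D_n^2\beta_n^{4/3}+D_nh_n=o(\alpha_n\beta_n)$.

Write $F(y)=v(y)/\max\{1,\|v(y)\|\}$.

**Algorithm 3.1**

(Step 0) Choose $x_0=y_0=q_0\in C_0$ and set $n=0$.

(Step 1) Find $s_n\in\arg\min\{\langle y_n-q_n,s\rangle:s\in C_n\}$. Put $\Gamma_n=\langle q_n-y_n,s_n-y_n\rangle\ge0$ and

$$y_{n+1}=y_n+\min\Big\{1,\frac{\Gamma_n}{\|s_n-y_n\|^2}\Big\}(s_n-y_n),$$

with $y_{n+1}=y_n$ if $s_n=y_n$.

(Step 2) Compute $u_n=F(y_n)+(y_n-Uy_n)+\alpha_n(y_n-g(y_n))$.

(Step 3) Put

$$q_{n+1}=(1-\beta_n)q_n+\beta_n(x_n-u_n),\qquad x_{n+1}=(1-\beta_n)x_n+\beta_ny_n.$$

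Increase $n$ by one and go to Step 1.

The point $s_n$ exists because $C_n$ is weakly compact. By induction, $x_n,y_n\in C_n$. The point $y_{n+1}$ is the point of the segment $[y_n,s_n]$ nearest to $q_n$.

**Remark 3.1** The proof in [5] takes proximal steps over half-spaces and uses the subgradient inequality on all of $H$. We therefore read its convexity hypothesis as in (A4)(b). Demiclosedness is not listed among the conditions of [5], but it is used in Lemma 3.3 there. With this reading, every problem covered by [5, Theorem 3.1] satisfies (A) and (B).

**Remark 3.2** Condition (C) can always be met. Take $\alpha_n=(n+1)^{-1/6}$ and $\beta_n=(n+1)^{-3/4}$. If $C$ is bounded, take $C_n=C$. Otherwise choose $y_0\in C$ and a bounded closed convex neighborhood $B_0$ of $0$, and take $C_n=C\cap(y_0+\log(n+2)B_0)$. Then $D_n=O(\log n)$, and shrinking towards $y_0$ shows that $h_n=O(1/n)$. If $C\subset\mathbb R^d$ is a polyhedron and $B_0$ is a cube, Step 1 is a linear program.

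**Lemma 3.1** Assume (A).

(i) If $y_k,z\in C$, $y_k\rightharpoonup x$ and $f(x,z)<0$, then $\limsup_k\langle F(y_k),z-y_k\rangle<0$.

(ii) $EP(f)=\{x\in C:\langle F(y),y-x\rangle\ge0\text{ for all }y\in C\}$.

**Proof** (i) Put $v_k=v(y_k)$. By (A2) and (A3), there is $a>0$ with $\langle v_k,z-y_k\rangle\le f(y_k,z)\le-a$ for large $k$. This proves the claim under (A4)(a).

Under (A4)(b), the function $f(z,\cdot)$ is finite, convex and lower semicontinuous on $H$, hence continuous. It is therefore bounded above on some ball $z+\delta B$. Since $\{y_k\}$ is bounded, there is $K>0$ such that, for large $k$ and $\|w\|\le\delta$,

$$\langle v_k,z+w-y_k\rangle\le f(y_k,z+w)\le f(y_k,z)+f(z,z+w)+c_1\|y_k-z\|^2+c_2\delta^2\le K.$$

Thus $\langle v_k,z-y_k\rangle\le K-\delta\|v_k\|$. Let $K'=\max\{1,2K/\delta\}$. Then $\langle F(y_k),z-y_k\rangle$ is at most $-\delta/2$ if $\|v_k\|\ge K'$, and at most $-a/K'$ otherwise.

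(ii) If $x\in EP(f)$, then $\langle v(y),x-y\rangle\le f(y,x)\le0$ by (A1) and (A2). Conversely, let $x$ belong to the right-hand side, let $z\in C$, and put $y_k=x+(z-x)/k$. Then

$$\langle F(y_k),z-y_k\rangle=(k-1)\langle F(y_k),y_k-x\rangle\ge0,$$

so $f(x,z)\ge0$ by (i). ∎

Under (A) and (B), the set $\Omega$ is therefore closed and convex, and the contraction $P_\Omega g$ has a unique fixed point $p$. Put $b=g(p)-p$. By (2.1),

$$\langle b,z-p\rangle\le0,\qquad z\in\Omega. \tag{3.1}$$

The analysis uses the energy

$$L_n(z)=\tfrac12\|x_n-z\|^2+\tfrac12\|q_n-z\|^2+\tfrac12\|q_n-y_n\|^2-d(q_n,C_n)^2$$

and the quantities

$$r_n=u_n+q_n-x_n,\qquad \Delta_n(z)=\langle q_n-y_n,s_n-z\rangle,$$

$$R_n=\Gamma_n+\tfrac12\|y_n-x_n\|^2+\tfrac12\|y_n-Uy_n\|^2.$$

Thus $q_{n+1}=q_n-\beta_nr_n$, and $\Delta_n(z)\ge0$ for $z\in C_n$. We abbreviate $L_n=L_n(p)$ and $\Delta_n=\Delta_n(p)$.

The next lemma shows that one linear minimization compensates for the motion of $q_n$, up to a controlled error.

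**Lemma 3.2** Assume (A), (B) and (C1), and let $\alpha_n,\beta_n\in(0,1]$. For $z\in C_n$,

$$\tfrac12\|x_n-z\|^2+\tfrac14\|y_n-z\|^2\le L_n(z)\le2\big(\|y_n-z\|^2+R_n+\Delta_n(z)\big). \tag{3.2}$$

If $4\beta_n\le\tau\le1$, then

$$L_{n+1}(z)\le L_n(z)-\beta_n\Big[\langle u_n,y_n-z\rangle+\Delta_n(z)+\Gamma_n+\tfrac12\|y_n-x_n\|^2\Big]+E_n(\tau), \tag{3.3}$$

where

$$E_n(\tau)=\frac{6\beta_n^2\|r_n\|^2}{\tau}+\frac{\tau^2D_n^2}{2}+2h_n\,d(q_{n+1},C_n).$$

If moreover $p\in C_n$, then

$$L_{n+1}\le L_n-\beta_n(R_n+\Delta_n)-\alpha_n\beta_n\big[(1-\kappa)\|y_n-p\|^2-\langle b,y_n-p\rangle\big]+E_n(\tau). \tag{3.4}$$

**Proof** We drop the index $n$ from vectors and scalars, and mark the index $n+1$ by a plus sign. Let $\hat y=P_{C_n}q$ and $\Phi=\frac12\|q-y\|^2-\frac12d(q,C_n)^2$. Then

$$\Phi=\langle q-y,\hat y-y\rangle-\tfrac12\|y-\hat y\|^2\le\Gamma.$$

Since $y^+\in C_n$ and $\|q-y^+\|\le\|q-y\|$, inequality (2.2) gives

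$$\max\{\|y-\hat y\|^2,\ \|y^+-\hat y\|^2\}\le2\Phi\le2\Gamma. \tag{3.5}$$

By (2.2), we also have $L_n(z)\ge\frac12\|x-z\|^2+\frac12\|z-\hat y\|^2+\frac12\|y-\hat y\|^2$. This gives the lower bound in (3.2). The upper bound follows from the identity

$$L_n(z)=\tfrac12\|x-z\|^2+\tfrac12\|y-z\|^2+\Delta(z)-\Gamma+2\Phi,$$

together with $\Phi\le\Gamma$ and $\frac12\|x-z\|^2\le\|x-y\|^2+\|y-z\|^2$.

To prove (3.3), we estimate the four terms of $L_{n+1}(z)$:

$$\begin{aligned}
\tfrac12\|x^+-z\|^2&=\tfrac12\|x-z\|^2+\beta\langle y-x,x-z\rangle+\tfrac12\beta^2\|y-x\|^2,\\
\tfrac12\|q^+-z\|^2&=\tfrac12\|q-z\|^2-\beta\langle r,q-z\rangle+\tfrac12\beta^2\|r\|^2,\\
\tfrac12\|q^+-y^+\|^2&\le\tfrac12\|q-y\|^2-\tau\Gamma+\tfrac12\tau^2D^2-\beta\langle r,q-y^+\rangle+\tfrac12\beta^2\|r\|^2,\\
-d(q^+,C_{n+1})^2&\le-d(q,C_n)^2+2\beta\langle r,q-\hat y\rangle+2h\,d(q^+,C_n).
\end{aligned}$$

The third line uses $\|q-y^+\|\le\|q-y-\tau(s-y)\|$. The fourth uses (2.3) and $0\le d(q^+,C_n)-d(q^+,C_{n+1})\le h$.

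The terms linear in $r$ add up to

$$-\beta\langle r,y-z\rangle+\beta\langle r,y+y^+-2\hat y\rangle.$$

Since $r=u+(q-y)+(y-x)$,

$$-\langle r,y-z\rangle+\langle y-x,x-z\rangle=-\langle u,y-z\rangle-\Delta(z)+\Gamma-\|y-x\|^2.$$

By (3.5) and Young's inequality,

$$\beta\langle r,y+y^+-2\hat y\rangle\le3\beta\|r\|\sqrt\Gamma\le\frac{\tau\Gamma}{2}+\frac{9\beta^2\|r\|^2}{2\tau}.$$

Now add the four estimates. The coefficient of $\Gamma$ is $\beta-\tau/2\le-\beta$. The coefficient of $\|y-x\|^2$ is at most $-\beta/2$, and that of $\beta^2\|r\|^2$ is $1+9/(2\tau)\le6/\tau$. This proves (3.3).

Finally, Lemma 3.1(ii), (2.4) and (B2) give

$$\langle u,y-p\rangle\ge\tfrac12\|y-Uy\|^2+\alpha\big[(1-\kappa)\|y-p\|^2-\langle b,y-p\rangle\big].$$

Substituting this in (3.3) with $z=p$ gives (3.4). ∎

**Theorem 3.1** Suppose that (A), (B) and (C) hold and that $\Omega\ne\varnothing$. Then the sequences $\{x_n\}$ and $\{y_n\}$ of Algorithm 3.1 converge strongly to the point $p=P_\Omega g(p)$.

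**Proof** Put $c=(1-\kappa)/2$. The letter $K$ denotes positive constants independent of $n$.

**Step 1.** *The iterates are bounded.* We have $\|y_n-p\|\le D_n+\|y_0-p\|$, and

$$\|y_n-Uy_n\|\le2\|y_n-p\|,\qquad\|y_n-g(y_n)\|\le2\|y_n-p\|+\|b\|.$$

Hence $\|u_n\|\le KD_n$. The point $q_{n+1}$ is a convex combination of $y_0$ and the points $x_i-u_i$ with $i\le n$. Since $D_n$ is nondecreasing, it follows that $\|q_{n+1}-y_0\|\le KD_n$ and $\|r_n\|\le KD_n$.

By (C3), $\beta_n\to0$, so $\tau=\beta_n^{2/3}$ is admissible in Lemma 3.2 for large $n$. For this choice,

$$E_n:=E_n(\beta_n^{2/3})\le K(D_n^2\beta_n^{4/3}+D_nh_n)=o(\alpha_n\beta_n). \tag{3.6}$$

For large $n$ we have $p\in C_n$ and $\alpha_n\le1/2$. By (3.2), $\|y_n-p\|^2\ge L_n/2-R_n-\Delta_n$. Thus (3.4) yields

$$L_{n+1}\le(1-c\alpha_n\beta_n)L_n-\tfrac12\beta_nR_n+\alpha_n\beta_n\langle b,y_n-p\rangle+E_n. \tag{3.7}$$

Also $\langle b,y_n-p\rangle\le2\|b\|\sqrt{L_n}\le\frac c2L_n+2\|b\|^2/c$. Therefore

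$$L_{n+1}\le(1-\tfrac c2\alpha_n\beta_n)L_n+K\alpha_n\beta_n,$$

and $\{L_n\}$ is bounded. By (3.2), $\{x_n\}$ and $\{y_n\}$ are bounded. Hence so are $\{u_n\}$, $\{q_n\}$, and $\{L_n(z)\}$ for each fixed $z$.

**Step 2.** *For every $\varepsilon>0$ there is an integer $k\ge1$ with the following property. If an interval of integers $I\subset[k,\infty)$ satisfies*

$$k\le\sum_{n\in I}\beta_n\le k+1\quad\text{and}\quad\sum_{n\in I}\beta_nR_n\le k^{-2}, \tag{3.8}$$

*then $\langle b,x_n-p\rangle\le\varepsilon$ for all $n\in I$.*

Suppose not. Then for each $k$ there are an interval $I_k\subset[k,\infty)$ satisfying (3.8) and an index $n_k\in I_k$ with $\langle b,x_{n_k}-p\rangle>\varepsilon$. Along a subsequence, to which we restrict $k$, we have $x_{n_k}\rightharpoonup\bar x\in C$. Then $\langle b,\bar x-p\rangle\ge\varepsilon$. We show that $\bar x\in\Omega$, which contradicts (3.1).

By (3.8) and the Cauchy–Schwarz inequality,

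$$\sum_{n\in I_k}\beta_n\big(\|y_n-x_n\|+\|y_n-Uy_n\|\big)\le\frac{2\sqrt{k+1}}{k}\to0. \tag{3.9}$$

Since $x_{n+1}-x_n=\beta_n(y_n-x_n)$, we get $\max_{n\in I_k}\|x_n-x_{n_k}\|\to0$. Consequently,

$$j_k\in I_k\ \text{ and }\ R_{j_k}\to0\quad\Longrightarrow\quad y_{j_k}\rightharpoonup\bar x\ \text{ and }\ y_{j_k}-Uy_{j_k}\to0. \tag{3.10}$$

Taking $j_k$ to minimize $R_n$ on $I_k$ and using (B1), we obtain $\bar x\in Fix(U)$.

Now fix $z\in C$, so that $z\in C_n$ for large $n$. By (3.3),

$$\beta_n\langle u_n,z-y_n\rangle\ge L_{n+1}(z)-L_n(z)-E_n.$$

Sum over $I_k$ and divide by $T_k=\sum_{n\in I_k}\beta_n$. The right-hand side tends to zero, because $L_n(z)$ is bounded, $T_k\ge k$ and $E_n=o(\beta_n)$. By (3.9) and $\alpha_n\to0$, replacing $u_n$ by $F(y_n)$ changes the left-hand side by $o(1)$. Using (3.8) once more, we find

$$\liminf_k\frac1{T_k}\sum_{n\in I_k}\beta_n\big[\langle F(y_n),z-y_n\rangle-kR_n\big]\ge0.$$

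Let $j_k\in I_k$ maximize the bracket. Its first term is bounded, so $R_{j_k}\to0$ and

$$\liminf_k\langle F(y_{j_k}),z-y_{j_k}\rangle\ge0.$$

By (3.10) and Lemma 3.1(i), $f(\bar x,z)\ge0$. Hence $\bar x\in\Omega$.

**Step 3.** *$L_n\to0$.* Fix $\varepsilon\in(0,1)$ and take $k$ from Step 2. Young's inequality gives

$$\langle b,y_n-x_n\rangle\le\varepsilon+\frac{\|b\|^2}{2\varepsilon}R_n.$$

By (3.6), (3.7) and $\alpha_n\to0$, there is $n_0\ge k$ such that, for $n\ge n_0$,

$$L_{n+1}\le L_n-c\alpha_n\beta_nL_n+2\varepsilon\alpha_n\beta_n+\big[\alpha_n\beta_n\langle b,x_n-p\rangle-\tfrac14\beta_nR_n\big]. \tag{3.11}$$

Since $\beta_n\le1$ and $\sum\beta_n=\infty$, we can partition the integers $n\ge n_0$ into consecutive intervals $I=[m,m')$ with $k\le\sum_I\beta_n\le k+1$. Put $a_I=\sum_I\alpha_n\beta_n$. Along this partition, $a_I\to0$ and $\sum_Ia_I=\infty$.

For all sufficiently late $I$, the brackets in (3.11) have sum at most $\varepsilon a_I$. If $\sum_I\beta_nR_n\le k^{-2}$, this follows from Step 2. Otherwise their sum is at most $Ka_I-k^{-2}/4$, which is eventually negative.

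Inequality (3.11) also gives $L_{n+1}\le L_n+K\alpha_n\beta_n$, so

$$L_{m'}-Ka_I\le L_n\le L_m+Ka_I,\qquad n\in I. \tag{3.12}$$

Sum (3.11) over a late interval $I$, and use (3.12) and $cKa_I\le\varepsilon$. We obtain $L_{m'}\le L_m-ca_IL_{m'}+4\varepsilon a_I$, that is,

$$(1+ca_I)\Big(L_{m'}-\frac{4\varepsilon}c\Big)\le L_m-\frac{4\varepsilon}c.$$

Since $\prod_I(1+ca_I)=\infty$, the upper limit of $L_m$ along the endpoints is at most $4\varepsilon/c$. By (3.12), $\limsup_nL_n\le4\varepsilon/c$. As $\varepsilon$ is arbitrary, $L_n\to0$. By (3.2), $x_n\to p$ and $y_n\to p$. ∎

## 4 Complexity of the algorithm

In this section $C$ is bounded and $C_n=C$ for all $n$. For $y\in C$ define

$$\operatorname{Res}(y)=\max\Big\{\sup_{z\in C}\big(-f(y,z)\big),\ \|y-Uy\|\Big\}.$$

This residual vanishes exactly on $\Omega$. We call $y\in C$ an *$\varepsilon$-solution* if $\operatorname{Res}(y)\le\varepsilon$. Each iteration provides, with no further oracle call, the number

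$$\sigma_n=\|F(y_n)+q_n-y_n\|+\Gamma_n+\|y_n-Uy_n\|.$$

Let $y^{(N)}$ be an iterate $y_n$, $n<N$, for which $\sigma_n$ is smallest.

**Theorem 4.1** Suppose that (A) and (B) hold, $\Omega\ne\varnothing$, $C$ is bounded, and $v$ is $\Lambda$-Lipschitz on $C$. Let $D=\max\{1,\operatorname{diam}C\}$, and let $G\ge1$ bound $\|v(y)\|$ and $\|y-g(y)\|$ on $C$.

(i) There is a constant $K$, depending only on $D$, $G$ and $\Lambda$, such that for all weights $\alpha_n,\beta_n\in(0,1]$ and all $N\ge1$,

$$\operatorname{Res}(y^{(N)})^2\le K\,\frac{1+\sum_{n<N}(\alpha_n\beta_n+\beta_n^2)}{\sum_{n<N}\beta_n}.$$

(ii) If (C2) holds and $\beta_n/\alpha_n\to0$, then $x_n\to p$ and $y_n\to p$.

In particular, $\alpha_n=\beta_n=N^{-1/2}$ gives $\operatorname{Res}(y^{(N)})=O(N^{-1/4})$. The choice $\beta_n=(n+1)^{-1/2}$, $\alpha_n=\beta_n\log(n+2)$ gives both strong convergence and $\operatorname{Res}(y^{(N)})=O(N^{-1/4}\log N)$.

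**Proof** Here $K$ denotes constants depending only on $D$, $G$ and $\Lambda$. The mapping $F=P_B\circ v$ is $\Lambda$-Lipschitz. As in Step 1 of Theorem 3.1, $\|u_n\|\le K$ and $\|q_n-y_0\|\le K$.

**Step 1.** *An estimate for $r_n$.* Put

$$\rho_n=F(x_n)+q_n-x_n,\qquad \xi_n=(\Lambda+1)\|y_n-x_n\|+\|y_n-Uy_n\|+G\alpha_n.$$

Then $\|r_n-\rho_n\|\le\xi_n$. With $A=2((\Lambda+1)^2+1+G^2)$, the Cauchy–Schwarz inequality gives $\xi_n^2\le A(R_n+\alpha_n^2)$. Moreover,

$$\rho_{n+1}=(1-\beta_n)\rho_n-\beta_n(r_n-\rho_n)+\big(F(x_{n+1})-F(x_n)\big)-\beta_n(y_n-x_n),$$

so $\|\rho_{n+1}\|\le(1-\beta_n)\|\rho_n\|+2\beta_n\xi_n$. By convexity of the square,

$$\|\rho_{n+1}\|^2\le(1-\beta_n)\|\rho_n\|^2+4\beta_n\xi_n^2,\qquad\|r_n\|^2\le2\|\rho_n\|^2+2\xi_n^2. \tag{4.1}$$

**Step 2.** *A modified energy.* Let $\theta=1/(16A)$ and $M=24/\theta$, and put

$$W_n=L_n+\theta\|\rho_n\|^2,\qquad S_n=R_n+\Delta_n+\theta\|\rho_n\|^2.$$

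Both numbers lie in $[0,K]$. We claim that

$$W_{n+1}\le W_n-\tfrac12\beta_nS_n-\alpha_n\beta_n\big[(1-\kappa)\|y_n-p\|^2-\langle b,y_n-p\rangle\big]+K\beta_n(\beta_n+\alpha_n^2). \tag{4.2}$$

If $\beta_n>1/M$, this holds for a large enough $K$, because all the other terms are bounded in terms of $D$, $G$ and $\Lambda$. If $\beta_n\le1/M$, take $\tau=M\beta_n$ in (3.4). Since $h_n=0$, (4.1) gives

$$E_n(\tau)\le\tfrac\theta2\beta_n(\|\rho_n\|^2+\xi_n^2)+\tfrac12M^2D^2\beta_n^2.$$

Add $\theta$ times the first inequality of (4.1) to (3.4), and use $\frac92\theta\xi_n^2\le\frac12(R_n+\alpha_n^2)$. This gives (4.2).

**Step 3.** *Proof of (i).* For $z\in C$,

$$\langle F(y_n),y_n-z\rangle=\langle F(y_n)+q_n-y_n,y_n-z\rangle+\langle q_n-y_n,z-y_n\rangle\le D\sigma_n.$$

By (A2), $\operatorname{Res}(y_n)\le GD\sigma_n$. Also

$$\|F(y_n)+q_n-y_n\|\le\|\rho_n\|+(\Lambda+1)\|y_n-x_n\|$$

and $\Gamma_n^2\le K\Gamma_n$, so $\sigma_n^2\le KS_n$. Summing (4.2) gives

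$$\sum_{n<N}\beta_n\sigma_n^2\le K\Big(1+\sum_{n<N}(\alpha_n\beta_n+\beta_n^2)\Big),$$

and (i) follows.

**Step 4.** *Proof of (ii).* By (3.2), $W_n\le2(\|y_n-p\|^2+S_n)$. Let $c=(1-\kappa)/2$. Once $\alpha_n\le1/4$, inequality (4.2) gives

$$W_{n+1}\le(1-c\alpha_n\beta_n)W_n+\alpha_n\beta_n\eta_n,\qquad\eta_n=\langle b,y_n-p\rangle-\frac{S_n}{4\alpha_n}+K\Big(\frac{\beta_n}{\alpha_n}+\alpha_n\Big).$$

Suppose that $\eta_n\ge\varepsilon>0$ along a subsequence. Along it $S_n\to0$, and hence $\operatorname{Res}(y_n)\to0$. By (A3) and (B1), a weak cluster point $\bar x$ of these $y_n$ lies in $\Omega$. It also satisfies $\langle b,\bar x-p\rangle\ge\varepsilon$, contrary to (3.1). Thus $\limsup\eta_n\le0$. Lemma 2.1 gives $W_n\to0$, and (3.2) completes the proof. ∎

We now show that the exponent $1/4$ cannot be improved. Consider deterministic methods that obtain information about $C$ and $U$ from two oracles. The first returns a value of $U$. The second returns, for a given linear function, one of its minimizers over $C$. The arguments may be chosen adaptively anywhere in $H$, and computation and memory are unrestricted.

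**Theorem 4.2** Let $T\ge2$ be an even integer and let $Q\ge1$ be an integer. There is a Euclidean space $H$ with the following property. For every deterministic method that makes at most $Q$ evaluations of $U$ and fewer than $T^2/2$ linear minimizations, there exist

- a compact convex set $C$ with $0\in C\subset2B$, together with a linear minimization oracle for it, and
- a $9$-Lipschitz quasi-nonexpansive mapping $U:H\to H$ whose only fixed point lies in $C$,

such that the output $y$ of the method satisfies $y\notin C$ or $\|y-Uy\|>1/(8\sqrt T)$.

**Proof** Let $H=X\times X$, where $X$ is Euclidean and its dimension is sufficiently large in terms of $T$ and $Q$. Let $B_X$ be the unit ball of $X$. Put $\delta=T^{-1/2}$, $m=2Q$ and $[a]_0^\lambda=\min\{\lambda,\max\{0,a\}\}$.

**Step 1.** *A family of problems.* Take orthonormal vectors $e_t,w_{t,i}$ $(1\le t,i\le T)$ in the first factor and orthonormal vectors $\zeta_1,\dots,\zeta_m$ in the second. Starting from $p_0=0$, define

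$$a_{t,i}=p_{t-1}+\delta e_t+w_{t,i},\qquad p_t=\frac1T\sum_{i=1}^Ta_{t,i}.$$

Let $\Pi$ be the convex hull of $0$ and all the $a_{t,i}$, and let $C=\Pi\times B_X$. Since $\|p_t\|^2=2t/T$, we have $\|a_{t,i}\|^2\le3$ and $C\subset2B$.

For a direction $(d_1,d_2)$, the first component of the oracle's answer is the first minimizer of $\langle d_1,\cdot\rangle$ in the list $0,a_{1,1},a_{1,2},\dots,a_{T,T}$. The second component is $-d_2/\|d_2\|$, or $0$ if $d_2=0$.

For $x\in X$ put $\mu_0(x)=1$ and $\mu_t(x)=\sum_i[\langle x,w_{t,i}\rangle]_0^{1/T}$, and define

$$V(x)=\sum_{t=1}^T[4\mu_{t-1}(x)-2]_0^1\,[\delta-\langle x,e_t\rangle]_0^\delta\,e_t-\sum_{t,i}\Big(\langle x,w_{t,i}\rangle-\frac1T\Big)_+w_{t,i}.$$

Each coordinate of $V(x)$ lies between $0$ and the corresponding coordinate of $p_T-x$. Hence

$$\langle V(x),p_T-x\rangle\ge\|V(x)\|^2. \tag{4.3}$$

The function $\mu_t$ depends only on the coordinates along $w_{t,1},\dots,w_{t,T}$ and is $\sqrt T$-Lipschitz in them. So the first sum in $V$ is $5$-Lipschitz, and $V$ is $6$-Lipschitz.

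On the second factor let

$$Jz=m^{-1/2}\zeta_1+\sum_{j<m}\langle z,\zeta_j\rangle\zeta_{j+1}.$$

This mapping is nonexpansive, and its only fixed point is $z^*=m^{-1/2}\sum_j\zeta_j\in B_X$. Put $\chi(z)=(1-2\|z-z^*\|)_+$ and

$$U(x,z)=\big(x+V(x)+\chi(z)P_{B_X}(p_T-x),\ Jz\big).$$

We have $\|U(x,z)-U(x',z')\|\le8\|x-x'\|+3\|z-z'\|$, so $U$ is $9$-Lipschitz.

The vector $V'=\chi(z)P_{B_X}(p_T-x)$ satisfies the same inequality (4.3) as $V=V(x)$. Therefore

$$2\langle V+V',p_T-x\rangle\ge2\|V\|^2+2\|V'\|^2\ge\|V+V'\|^2. \tag{4.4}$$

It follows that $U$ does not increase the distance to $(p_T,z^*)\in C$, and in particular fixes this point. At any fixed point $(x,z)$ we have $z=z^*$, and (4.4) gives $V'=0$, so $x=p_T$. Thus $U$ has the required properties.

**Step 2.** *If $x\in\Pi$ and $\|V(x)\|\le\delta/8$, then $\mu_T(x)\ge3/4$.* Checking the generating points shows that every $x\in\Pi$ satisfies

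$$\langle x,w_{t,i}\rangle\ge0,\qquad\sum_i\langle x,w_{t,i}\rangle=\langle x,e_t\rangle/\delta.$$

Suppose that $\mu_{t-1}(x)\ge3/4$, which is true for $t=1$. The $e_t$-coordinate of $V(x)$ then shows that $\langle x,e_t\rangle\ge7\delta/8$. Hence

$$\mu_t(x)=\sum_i\langle x,w_{t,i}\rangle-\sum_i\Big(\langle x,w_{t,i}\rangle-\frac1T\Big)_+\ge\frac78-\sqrt T\,\|V(x)\|\ge\frac34.$$

The claim follows by induction.

**Step 3.** *Choice of the orthonormal vectors.* We fix the vectors while the method runs. Each new vector is chosen orthogonal to those already fixed in its factor, and to the corresponding components of all arguments submitted so far. The dimension of $X$ allows this.

Fix $e_1$ at the start. After receiving the $k$-th argument of $U$, fix $\zeta_k$. Divide the linear minimizations into stages of $T/2$ calls. After receiving the $j$-th direction of stage $t$, fix $w_{t,j}$. When stage $t$ is complete, fix the remaining $w_{t,i}$ and $e_{t+1}$. Stage $T$ is never completed.

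We check that every answer depends only on vectors already fixed.

- Let $(x,z)$ be the $k$-th argument of $U$, submitted during stage $t$. Then $\mu_t(x)\le1/2$ and $\mu_l(x)=0$ for $l>t$, so $V(x)$ involves only fixed vectors. Also $z\perp\zeta_j$ for $j\ge k$, so $Jz$ involves only $\zeta_1,\dots,\zeta_k$. Finally, $\|z-z^*\|^2\ge1/2$, so $\chi(z)=0$.
- Let $(d_1,d_2)$ be the $j$-th direction of stage $t$. The values $\langle d_1,a_{t,i}\rangle$ coincide for $i\ge j$. For $l>t$ we have $\langle d_1,a_{l,i}\rangle=\langle d_1,p_t\rangle$, which is the mean of the values at $a_{t,1},\dots,a_{t,T}$. So the first minimizer occurs no later than $a_{t,j}$, and it is determined by fixed vectors.

When the method outputs $y=(x,z)$, fix all remaining vectors as before, and orthogonal to the components of $y$ as well. The resulting problem is consistent with every answer given. For this problem, $\chi(z)=0$ and $\mu_T(x)\le1/2$. If $y\in C$, then Step 2 gives $\|y-Uy\|\ge\|V(x)\|>\delta/8$. ∎

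**Remark 4.1** With $f\equiv0$, $v\equiv0$ and $g\equiv0$, these problems satisfy the hypotheses of Theorem 4.1 with $D\le4$, $G=2$ and $\Lambda=0$. For small $\varepsilon$, let $T$ be the largest even integer not exceeding $1/(64\varepsilon^2)$. Theorems 4.1 and 4.2 then show that the deterministic dimension-free complexity of finding an $\varepsilon$-solution is $\Theta(\varepsilon^{-4})$ linear minimizations. We do not claim optimality for the subclass $U=I$, or for the number of evaluations of $v$ and $U$.

## 5 Conclusions

Under conditions (A) and (B), which cover the setting of [5] and do not require a Lipschitz-type inequality, the viscosity solution of an equilibrium and fixed point problem can be approximated in norm without solving any strongly convex program. One linear minimization per iteration is enough, over the feasible set or over a bounded truncation of it. For bounded feasible sets and Lipschitz continuous diagonal subgradients, the same algorithm with suitable weights attains the optimal deterministic dimension-free order $\varepsilon^{-4}$ in the number of linear minimizations. These results are theoretical, and we have not tested the method numerically.

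## References

[1] Fan K. A minimax inequality and applications. In: Inequalities III. New York: Academic Press; 1972. p. 103–113.

[2] Blum E, Oettli W. From optimization and variational inequalities to equilibrium problems. Math Student. 1994;63:123–145.

[3] Quoc TD, Muu LD, Nguyen VH. Extragradient algorithms extended to equilibrium problems. Optimization. 2008;57:749–776.

[4] Hieu DV. Halpern subgradient extragradient method extended to equilibrium problems. RACSAM. 2017;111:823–840.

[5] Yin L, Liu H. Modified subgradient extragradient algorithms for pseudomonotone equilibrium problems and fixed point problem. Manuscript.

[6] Moudafi A. Viscosity approximation methods for fixed-points problems. J Math Anal Appl. 2000;241:46–55.

[7] Jolaoso LO, Alakoya TO, Taiwo A, Mewomo OT. Inertial extragradient method via viscosity approximation approach for solving equilibrium problem in Hilbert space. Optimization. 2021;70:387–412.

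[8] Dinh BV, Thanh TTH, Tuyen BT, Chen JS. The variants of projection extragradient algorithms for nonmonotone equilibrium problems in Hilbert spaces. Optim Lett. 2026. doi:10.1007/s11590-026-02328-3.

[9] Bauschke HH, Chen J, Wang X. A projection method for approximating fixed points of quasi nonexpansive mappings without the usual demiclosedness condition. arXiv:1211.1639.

[10] Santos P, Scheimberg S. An inexact subgradient algorithm for equilibrium problems. Comput Appl Math. 2011;30:91–107.

[11] Gibali A, Reich S, Zalas R. Outer approximation methods for solving variational inequalities in Hilbert space. Optimization. 2017. arXiv:1702.00812.

[12] Díaz Millán R. A projection-free algorithm for variational inequalities in Hilbert spaces with strong convergence. arXiv:2606.17640.

[13] Frank M, Wolfe P. An algorithm for quadratic programming. Naval Res Logist Quart. 1956;3:95–110.

[14] Jaggi M. Revisiting Frank–Wolfe: projection-free sparse convex optimization. In: Proceedings of ICML; 2013.

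[15] Juditsky A, Nemirovski A. Solving variational inequalities with monotone operators on domains given by linear minimization oracles. Math Program. 2016;156:221–256.

[16] Gidel G, Jebara T, Lacoste-Julien S. Frank–Wolfe algorithms for saddle point problems. In: Proceedings of AISTATS; 2017.

[17] Díaz Millán R, Ferreira OP, Ugon J. Extragradient method with feasible inexact projection to variational inequality problem. Comput Optim Appl. 2024.

[18] Hazan E, Kale S. Projection-free online learning. In: Proceedings of ICML; 2012.

[19] Robinson SM. Normal maps induced by linear transformations. Math Oper Res. 1992;17:691–714.

[20] You P, Mallada E. Saddle flow dynamics: observable certificates and separable regularization. In: Proceedings of the American Control Conference; 2021.

[21] Nesterov Y. Primal-dual subgradient methods for convex problems. Math Program. 2009;120:221–259.

[22] Lan G. The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550.

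[23] Nemirovsky AS, Yudin DB. Problem Complexity and Method Efficiency in Optimization. New York: Wiley; 1983.

[24] Carmon Y, Duchi JC, Hinder O, Sidford A. Lower bounds for finding stationary points I. Math Program. 2020;184:71–120.

[25] Bauschke HH, Combettes PL. Convex Analysis and Monotone Operator Theory in Hilbert Spaces. New York: Springer; 2011.

[26] Xu HK. Iterative algorithms for nonlinear operators. J London Math Soc. 2002;66:240–256.
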